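\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mSUB}{\ensuremath{\mathsf{MaxSUB}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}

\title{Tight Approximation Guarantees for Non-Negative Submodular Quadratic Objectives Under a Sum-of-Squares Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the scheduling problem of maximizing a non-negative submodular quadratic function of binary variables, subject to an upper bound on a sum of squares of non-negative linear forms. Let $\phi=(\sqrt5-1)/2$. A linear objective is known to admit the approximation ratio $\phi$, while the guarantee established for a quadratic one is about $\phi^2/(2e)\approx0.07$. We ask whether the second factor of $\phi$ belongs to the problem or only to the analysis. We show that it belongs to the problem and that nothing else needs to be lost: there is a deterministic polynomial-time algorithm with ratio $\phi^2\approx0.382$, and every larger constant ratio is NP-hard to achieve. The continuous relaxation of the problem has approximation threshold exactly $1/2$. We also obtain the ratio $0.598$ for monotone objectives, $1/2-\epsilon$ for a fixed number of squares, and $\phi^2-\epsilon$ in expectation for a fixed number of constraints.
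\end{abstract}

\section{Introduction}

In several energy systems the capacity used by a set of requests grows quadratically with the load. Examples include the squared apparent power in an AC network \citep{YuC13}, the drop in squared pressure along a gas pipeline, and the energy drawn by speed-scaled processors \citep{Klimm22}. Deciding which requests to serve is then a binary program whose constraint bounds a sum of squares of non-negative linear forms. If requests are partial substitutes, so that serving a pair earns less than the two individual profits together, the objective is a submodular quadratic function.

For a linear objective and a fixed number of squares, the problem has a PTAS \citep{Chau16,EN17}. For an arbitrary number of squares, \citet{Klimm22} proved APX-hardness and gave an algorithm with ratio $\phi=\frac{\sqrt5-1}{2}\approx0.618$. It solves a convex relaxation, multiplies the solution by $\phi$, and applies pipage rounding. \citet{NEKK23} carried this approach over to submodular quadratic objectives and named the resulting problem \mSUB. They turn any $\alpha$-approximation for a continuous relaxation into an $\frac{\alpha\phi^2}{2}$-approximation for \mSUB. For non-negative objectives, the algorithm of \citet{Bian17} then yields the ratio $\frac{\phi^2}{2e}-\epsilon\approx0.07$.

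The square in this guarantee comes from the estimate $f(\phi x)\ge\phi^2f(x)$ for the objective $f$. That estimate is wasteful: the quadratic terms of $f$ are non-positive, so in fact $f(\phi x)\ge\phi f(x)$. One might therefore expect $\phi^2$ to play no role in the true complexity of \mSUB. This leads to our question: \emph{does a quadratic objective really cost a second factor of $\phi$?}

Progress on general submodular maximization does not settle the matter. The factor $1/e$ for DR-submodular functions over down-closed convex sets has been raised to $0.401$ \citep{BF24}; see also the recent preprint \citep{DR26}. However, no algorithm for that general problem can exceed $0.478$ in the value-oracle model \citep{OV11}. Even if only one factor of $\phi$ were lost afterwards, the product would be below $0.296$.

We show that the answer is yes, and that this second factor is the entire cost. Our results, all for non-negative objectives, are the following.

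\begin{itemize}
\item We give a deterministic $\phi^2$-approximation algorithm for \mSUB\ (Theorem~\ref{t-alg}). It maximizes a concave upper bound on the objective, replaces each coordinate $x_i$ by $\min\{\phi x_i,\phi^2\}$, and rounds.

\item We prove that a $(\phi^2+\epsilon)$-approximation is NP-hard for every $\epsilon>0$, when the number of squares is part of the input (Theorem~\ref{t-hard}). The same two arguments show that the continuous relaxation has approximation threshold exactly $\frac12$. This answers the question of \citet{NEKK23} about better algorithms for the relaxation.

\item We show that the barrier needs both a non-monotone objective and many squares. Monotone objectives admit the ratio $0.598$, close to the upper bound $\phi$ that our reduction gives for them (Theorem~\ref{t-mono}). A fixed number of squares admits $\frac12-\epsilon$ (Theorem~\ref{t-few}); in that setting \citet{EN17} obtained $\frac1e-\epsilon$ for general submodular objectives. Finally, a randomized algorithm achieves $\phi^2-\epsilon$ for any fixed number of sum-of-squares constraints (Theorem~\ref{t-many}).
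\end{itemize}

\paragraph*{Remark} The square does not arise from scaling a polynomial of degree two. If the constraint forces us to scale by $s$, our rounding gives the ratio $s/(1+s)$. In other words, the quadratic objective \emph{adds one} to the inverse ratio. For the golden ratio, adding one and squaring coincide: $1/\phi+1=1/\phi^2$.

\section{Problem Formulation and Notation}

The problem under study is
\begin{align*}
(\mSUB)\quad\max_{x\in\{0,1\}^n}\quad & x^\top Ax\\
\text{s.t.}\quad & {\sum}_{k=1}^K(p_k^\top x)^2\le C,
\end{align*}
where the $p_k$ are non-negative rational vectors, $C\ge0$, and $A$ is a symmetric rational matrix whose off-diagonal entries are non-positive. The matrix $Q=\sum_kp_kp_k^\top$ is positive semi-definite (PSD) and entrywise non-negative. Except in Theorem~\ref{t-few}, our algorithms use only these two properties of $Q$.

Let $a$ and $q$ be the diagonals of $A$ and $Q$, and let $A^*$ and $Q^*$ be these matrices with their diagonals set to zero. On $[0,1]^n$ we work with the multilinear polynomials
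\[
f(x)=x^\top A^*x+a^\top x,\qquad g(x)=x^\top Q^*x+q^\top x,
\]
which agree with the objective and the constraint at binary points. The continuous relaxation used by \citet{NEKK23} is
\[
(\cF)\qquad\max\{f(x)\mid x\in[0,1]^n,\ x^\top Qx\le C,\ q^\top x\le C\}.
\]
Our results on $\cF$ hold with or without its linear constraint.

\paragraph*{Non-negativity} Throughout, \mSUB\ and $\cF$ include the assumption that $f(x)\ge0$ for all $x\in\{0,1\}^n$. This is standard in non-monotone submodular maximization, and \citet{NEKK23} use it in the proof of their Corollary~1. It cannot be dropped. The unconstrained maximum of $\sum_ix_i-\sum_{ij\in E}x_ix_j$ is the independence number of the graph with edge set $E$, which is NP-hard to approximate within $n^{1-\epsilon}$ \citep{Zuck07}.

\paragraph*{Approximation algorithms} An $\alpha$-approximation algorithm runs in polynomial time and returns a feasible solution of value at least $\alpha\cdot\opt$, where $\opt$ is the optimal value. We use the following consequence of the ellipsoid method \citep{GLS88}. Suppose that a closed convex subset of the unit cube has a polynomial-time membership test and contains a known ball whose radius has polynomial encoding length. Then an explicitly given concave piecewise-linear function can be maximized over it to within an additive error $\gamma$, in time polynomial in the input size and $\log\frac1\gamma$. The output is rational, and a small shift towards the center of the ball makes it exactly feasible.

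\paragraph*{Notation} We identify a set of items with its indicator vector and write $H+i$ for $H\cup\{i\}$. The $i$-th unit vector is $e_i$, and $\langle Q,X\rangle=\sum_{i,j}Q_{ij}X_{ij}$. We will use the identities
\[
\phi^2+\phi=1,\qquad\frac{\phi}{1+\phi}=\phi^2,\qquad1-2\phi^2=\sqrt5-2>0.23.
\]

\section{An Approximation Algorithm for MaxSUB}

The goal of this section is the following result.

\begin{theorem}\label{t-alg}
There is a deterministic $\phi^2$-approximation algorithm for \mSUB\ with a non-negative objective.
\end{theorem}

The procedure is stated in Algorithm~\ref{alg}. We first deal with the objective and then with the constraint.

Call a multilinear polynomial of degree at most two \emph{admissible} if its quadratic coefficients are non-positive and it is non-negative at all binary points. A constant term is allowed, so fixing some variables to $0$ or $1$ preserves admissibility. The next lemma is a classical fact of pseudo-Boolean optimization \citep{HHS84}.

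\begin{lemma}\label{l-cut}
An admissible polynomial $F$ can be written, in polynomial time, as
\begin{equation}\label{e-cut}
F(x)=c+\sum_i\big(c_i^+x_i+c_i^-(1-x_i)\big)+\sum_{i\ne j}w_{ij}\,x_i(1-x_j)
\end{equation}
with all of $c,c_i^+,c_i^-,w_{ij}$ non-negative.
\end{lemma}

\begin{proof}
The identities $-x_ix_j=x_i(1-x_j)-x_i$ and $-x_i=(1-x_i)-1$ give such an expression in which only the constant $c$ may be negative. Form a network with an arc of capacity $c_i^-$ from a source to $i$, an arc of capacity $c_i^+$ from $i$ to a sink, and an arc of capacity $w_{ij}$ from $i$ to $j$. For binary $x$, the cut that puts $\{i:x_i=1\}$ on the source side has capacity $F(x)-c$. Hence a maximum flow has value $\min F-c$, where the minimum is over binary points. In its residual network, the same cut has capacity $F(x)-\min F$. The residual capacities and the constant $\min F\ge0$ therefore give \eqref{e-cut} at binary points, and by multilinearity everywhere.
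\end{proof}

Let $\widehat F$ be obtained from \eqref{e-cut} by replacing each product $x_i(1-x_j)$ with $\min\{x_i,1-x_j\}$. It is concave, is at least $F$ on the cube, and equals $F$ at binary points. This is the usual linear programming bound for directed cuts, which \citet{AHS01} used to obtain the ratio $\frac12$ under a cardinality constraint. We combine it with a cap on the coordinates, a device that \citet{Von13} used for non-monotone submodular functions.

\begin{lemma}\label{l-clip}
Let $F$ be admissible, $x\in[0,1]^n$, $s\in(0,1]$ and $\alpha=\frac{s}{1+s}$. Define $y_i=\min\{sx_i,\alpha\}$ for all $i$. Then
\[
F(y)\ge\alpha\,\widehat F(x)+(1-2\alpha)F(0).
\]
\end{lemma}

\begin{proof}
We compare the terms of \eqref{e-cut}. The terms with coefficients $c$ and $c_i^-$ have total weight $F(0)$. They contribute at least $(1-\alpha)F(0)$ to $F(y)$ and at most $F(0)$ to $\widehat F(x)$, which accounts for the surplus $(1-2\alpha)F(0)$. For the terms with coefficients $c_i^+$, we have $y_i\ge\alpha x_i$ because $s\ge\alpha$. For a product term there are two cases.
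\begin{itemize}
\item If $y_i=sx_i$, then $y_j\le\alpha$ gives $y_i(1-y_j)\ge s(1-\alpha)x_i=\alpha x_i$.
\item If $y_i=\alpha$, then $y_j\le x_j$ gives $y_i(1-y_j)\ge\alpha(1-x_j)$.
\end{itemize}
In both cases $y_i(1-y_j)\ge\alpha\min\{x_i,1-x_j\}$.
\end{proof}

\begin{corollary}\label{c-relax}
For every $\epsilon>0$, there is a $(\frac12-\epsilon)$-approximation algorithm for $\cF$ with a non-negative objective.
\end{corollary}

\begin{proof}
If $C=0$, delete the variables with $q_i>0$, since they must vanish. The feasible region now contains the standard simplex scaled by a positive number of polynomial encoding length. If $a\le0$, the origin is optimal. Otherwise a vertex of that simplex gives a positive lower bound on the optimum, so we can maximize $\widehat f$ over the region to within a factor $1-\epsilon$. Apply Lemma~\ref{l-clip} with $s=1$. The resulting point is feasible because the region is down-closed, and the guarantee follows from $\widehat f\ge f$.
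\end{proof}

\subsection*{Partial enumeration and pipage rounding}

As in \citet{Klimm22}, we guess a few items to pay for the last fractional coordinate. Fix an integer $t\ge1$. For a feasible set $H$ of $t$ items, let
\[
N=\{i\notin H\mid H+i\text{ is feasible and }f(H+i)-f(H)\le f(H)/t\}.
\]
Fix the variables in $H$ to $1$ and those outside $H\cup N$ to $0$. For $y\in[0,1]^N$, let $f_H(y)$ be the resulting value of $f$, and let $g_H(y)$ be the resulting value of $g-g(H)$. Put $C_H=C-g(H)$ and $r_i=2\sum_{j\in H}Q_{ij}$. Restricting all vectors and matrices to $N$, we have
\begin{equation}\label{e-g}
g_H(y)=y^\top Q^*y+(q+r)^\top y\le y^\top Qy+(q+r)^\top y.
\end{equation}
The function $g_H$ is non-decreasing, equals $y^\top Qy+r^\top y$ at binary points, and satisfies $g_H(e_i)=q_i+r_i\le C_H$. The polynomial $f_H$ is admissible and $f_H(0)=f(H)$. Its partial derivatives are largest at the origin, so
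\begin{equation}\label{e-der}
\partial_if_H(y)\le f(H)/t\qquad\text{for all }i\in N,\ y\in[0,1]^N.
\end{equation}

\begin{lemma}\label{l-guess}
If an optimal set $O$ has more than $t$ items, then some $H\subseteq O$ of size $t$ satisfies $O\setminus H\subseteq N$ and $\opt\le n\,f(H)$.
\end{lemma}

\begin{proof}
Build $H$ in $t$ steps, each time adding an item of $O$ with the largest marginal value. The $t$ marginal values sum to $f(H)$. By submodularity, each of them is at least $f(H+i)-f(H)$ for every $i\in O\setminus H$. Subsets of $O$ are feasible, so $O\setminus H\subseteq N$. By \eqref{e-der}, $\opt\le f(H)+(n-t)f(H)/t\le n\,f(H)$.
\end{proof}

We call this $H$ the \emph{correct guess}. All our algorithms try every feasible set of at most $t$ items as a solution, and every feasible $H$ of size $t$ with $f(H)>0$ as a guess. If $|O|\le t$, or if the correct guess has $f(H)=0$, they find an optimal solution directly. In each analysis it thus suffices to consider the correct guess.

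The next lemma is the pipage rounding \citep{AS04} of \citet{Klimm22} and \citet{NEKK23}. We include a short proof that also bounds the encoding lengths.

\begin{lemma}\label{l-pipage}
Given a rational $y\in[0,1]^N$ with $g_H(y)\le C_H$, one can find in polynomial time a feasible solution of \mSUB\ of value at least $f_H(y)-f(H)/t$.
\end{lemma}

\begin{proof}
Suppose that $y_i$ and $y_j$ are both fractional, and let $\gamma_i=\partial_ig_H(y)\ge0$ and $\gamma_j=\partial_jg_H(y)\ge0$. If one of these is zero, then $g_H$ is constant and $f_H$ is affine in that coordinate, and we move it to its better endpoint. Otherwise consider the line $y+\theta(\gamma_je_i-\gamma_ie_j)$. Along it, $g_H$ equals $g_H(y)-2Q_{ij}\gamma_i\gamma_j\theta^2\le g_H(y)$. The function $f_H$ is convex in $\theta$, because $A_{ij}\le0$. We move to the better of the two points at which the line leaves the cube.

Each step makes another coordinate binary, without decreasing $f_H$ or increasing $g_H$. If one fractional coordinate remains at the end, we set it to zero, which loses at most $f(H)/t$ by \eqref{e-der}.

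To control the encoding lengths, always pair the fractional coordinate left over from the previous step, if any, with an untouched one. All coordinates other than the leftover then have their original values or binary values. The new leftover value is a fractional-linear function of the old one, with coefficients of polynomial length. Hence its length grows by only a polynomial additive amount per step.
\end{proof}

\begin{algorithm}[!htb]
\caption{\textsc{Scale, Cap and Round}}\label{alg}
\begin{algorithmic}[1]
\Require An instance of \mSUB\ with a non-negative objective
\Ensure A feasible solution of value at least $\phi^2\cdot\opt$
\State Choose a rational $s\in[\phi-\frac1{100n},\phi]$; \ $\alpha\gets s/(1+s)$; \ $t\gets5$
\State Record every feasible set of at most $t$ items
\For{each feasible $H$ with $|H|=t$ and $f(H)>0$}
  \State Compute $\widehat{f_H}$ using Lemma~\ref{l-cut}
  \State\label{s-solve} Find a feasible $x$ within an additive $f(H)/100$ of
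  \[\max\{\widehat{f_H}(x)\mid x\in[0,1]^N,\ x^\top Qx\le C_H,\ (q+r)^\top x\le C_H\}\]
  \State $y_i\gets\min\{sx_i,\alpha\}$ for all $i\in N$
  \State Round $y$ using Lemma~\ref{l-pipage} and record the result
\EndFor
\State \Return the best recorded solution
\end{algorithmic}
\end{algorithm}

\subsection*{Performance analysis of Algorithm~\ref{alg}}

\begin{proof}[Proof of Theorem~\ref{t-alg}]
The region in Step~\ref{s-solve} is convex and contains the origin and all unit vectors, so the algorithm runs in polynomial time. By \eqref{e-g},
\[
g_H(y)\le g_H(sx)\le s^2x^\top Qx+s(q+r)^\top x\le(s^2+s)C_H\le C_H,
\]
so Lemma~\ref{l-pipage} applies. For the correct guess, $O\setminus H$ is feasible in Step~\ref{s-solve}, and therefore $\widehat{f_H}(x)\ge\opt-f(H)/100$. We also have $\phi^2-\frac1{100n}\le\alpha\le\phi^2$. By Lemmas~\ref{l-clip} and~\ref{l-pipage}, the recorded solution has value at least
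\[
\alpha\Big(\opt-\frac{f(H)}{100}\Big)+\Big(0.23-\frac15\Big)f(H)
\ \ge\ \phi^2\opt-\frac{\opt}{100n}+0.02f(H).
\]
This is at least $\phi^2\opt$, since $\opt\le n\,f(H)$.
\end{proof}

\section{A Matching Hardness Result for MaxSUB}

We now show that the constants in Theorem~\ref{t-alg} and Corollary~\ref{c-relax} cannot be improved unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{t-hard}
Let the number of squares be part of the input. For every fixed $\epsilon>0$, it is NP-hard to achieve
\begin{enumerate}
\item[(i)] the ratio $\phi^2+\epsilon$ for \mSUB\ with a non-negative objective;
\item[(ii)] the ratio $\frac12+\epsilon$ for $\cF$ with a non-negative objective;
\item[(iii)] the ratio $\phi+\epsilon$ for \mSUB\ with a monotone, or even linear, objective.
\end{enumerate}
\end{theorem}

\emph{A high-level description.} Lemma~\ref{l-clip} is tight in two situations. One is a linear term whose variable is close to $1$. The other is a product $x_i(1-x_j)$ in which $x_j$ is close to $1$ and $x_i$ is smaller than $1-x_j$. We build an instance in which these two situations compete. It has \emph{label items}, which use capacity, and \emph{rival items}, which use none. The rival items are worth $\phi$ in total, but each of them cancels some profit of the label items. A planted solution earns $1$ from label items that conflict with only a small fraction of the rivals, so its value is almost $1+\phi$. If no such solution exists, the constraint limits the label profit to about $\phi$, and the conflicts are spread evenly over the rivals. Then one can collect either of the two profits, or a mixture, but no more than about $\phi$ in all.

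The reduction is from Label Cover. An instance consists of a biregular bipartite multigraph $(U,V,E)$, alphabets $\Sigma$ and $\Gamma$, and maps $\pi_e:\Sigma\to\Gamma$ for $e\in E$. A labeling assigns an element of $\Sigma$ to each $u\in U$ and an element of $\Gamma$ to each $v\in V$. It satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. The \emph{value} of the instance is the largest fraction of edges that a labeling satisfies. We write $E(v)$ for the set of edges at $v$, and $u(e)$ for the endpoint of $e$ in $U$. Expectations over vertices and edges are uniform.

\begin{theorem}[\citealp{ALMSS98,Raz98}; see \citealp{Feige98} for regularity]\label{t-lc}
For every $\eta>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\eta$.
\end{theorem}

We must prevent a solution from collecting label profit in one part of the graph and rival profit in another. A standard direct product gives the mixing property that we need for this.

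\begin{lemma}\label{l-mix}
For every $\eta>0$ and every fixed integer $R\ge1$, Theorem~\ref{t-lc} holds for instances in which every function $S:U\to\mathbb R$ satisfies
\begin{equation}\label{e-mix}
\E_v\big(\E_{e\in E(v)}S_{u(e)}-\E_uS_u\big)^2\le\frac1R\,\E_uS_u^2.
\end{equation}
\end{lemma}

\begin{proof}
Start with an instance $(U_0,V,E_0)$ with alphabets $\Sigma_0,\Gamma$. Let $U=U_0^R$ and $\Sigma=\Sigma_0^R$. For every $u=(u_1,\dots,u_R)$, every position $k$, and every edge $e_0=(u_k,v)\in E_0$, create an edge $(u,v)$ whose map applies $\pi_{e_0}$ to the $k$-th coordinate. The new instance is biregular and has polynomial size. It also has the same value. An old labeling extends coordinatewise. Conversely, fixing $k$ and the other $R-1$ coordinates at random turns a new labeling into an old one that satisfies the same fraction of edges in expectation.

Let $\sigma_k(u_0)=\E[S_u\mid u_k=u_0]-\E_uS_u$. The functions $u\mapsto\sigma_k(u_k)$ are projections of $S$ onto mutually orthogonal subspaces, so $\sum_k\E\,\sigma_k^2\le\E_uS_u^2$. The expression in parentheses in \eqref{e-mix} is the average of $\sigma_k(u_0)$ over a random $k$ and a random edge $(u_0,v)\in E_0$ at $v$. By Jensen's inequality and biregularity, its mean square is at most $\frac1R\sum_k\E\,\sigma_k^2$.
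\end{proof}

\subsection*{The construction}

Fix a rational $\lambda\in(0,1]$ and a number $\delta\le\frac1{10}$ whose inverse is a positive integer. Put
\[
M=2/\delta^2,\qquad\eta=\delta^3/M^2,\qquad R=M^2/\delta^2,
\]
and take an instance from Lemma~\ref{l-mix}. There is a label variable $x_{u,i}$ for each $u\in U$ and $i\in\Sigma$, and a rival variable $z_{v,B}$ for each $v\in V$ and $B\subseteq\Gamma$. For $j\in\Gamma$, define the linear forms
\[
S_u=\sum_{i\in\Sigma}x_{u,i},\qquad
d_{e,j}=\sum_{i:\,\pi_e(i)=j}x_{u(e),i},\qquad
\mu_{v,j}=\E_{e\in E(v)}\,d_{e,j}.
\]

Let $B$ be a random subset of $\Gamma$ that contains each element independently with probability $\delta$. Thus the rival variables of $v$ form a biased long code, as in \citet{DS05}. The objective is
\begin{equation}\label{e-obj}
f(x,z)=\E_{v,B}\big[\lambda z_{v,B}+L_{v,B}\,(1-z_{v,B})\big],
\qquad\text{where}\quad L_{v,B}=\frac1\delta\sum_{j\in B}\mu_{v,j}.
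\end{equation}
It is multilinear, non-negative on the cube and zero at the origin, and its quadratic coefficients are non-positive.

Given $v$, let $\tau$ be a uniformly random map from $\Gamma$ to $E(v)$. The constraint is
\begin{equation}\label{e-con}
\E_{v,\tau}\Big(\sum_{j\in\Gamma}d_{\tau(j),j}\Big)^2+\delta\,\E_uS_u^2\le1+\delta.
\end{equation}
Its first term is built on the partition systems of \citet{Feige98}; \citet{PG21} use related systems for convex costs in congestion games.

The alphabets have constant size, so \eqref{e-obj} and \eqref{e-con} have polynomially many terms. The weights in \eqref{e-con} have a polynomially bounded common denominator. Clearing it and repeating squares puts the constraint in the form required by \mSUB. Unused variables can be added if one wants $K\le n$, as in \citet{NEKK23}.

\subsection*{Correctness of the reduction}

\begin{lemma}\label{l-yes}
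If the Label Cover instance has value $1$, then some binary $(x,z)$ satisfies \eqref{e-con} and has $\E_uS_u=1$ and $f(x,z)=1+\lambda(1-\delta)$.
\end{lemma}

\begin{proof}
Take a labeling that satisfies all edges, and let $j_v$ be the label of $v$. Set $x_{u,i}=1$ exactly when $i$ is the label of $u$, and $z_{v,B}=1$ exactly when $j_v\notin B$. For $e\in E(v)$, the form $d_{e,j}$ equals $1$ if $j=j_v$ and $0$ otherwise. Hence every squared form in \eqref{e-con} equals $1$. The bracket in \eqref{e-obj} equals $1/\delta$ if $j_v\in B$ and $\lambda$ otherwise.
\end{proof}

\begin{lemma}\label{l-no}
Suppose that the Label Cover instance has value at most $\eta$. Let $(x,z)$ have coordinates in $[0,1]$ and satisfy \eqref{e-con}. Then there is a number $\bar S\le1+\delta$ such that
\[
\E_uS_u\le\bar S+\delta\qquad\text{and}\qquad f(x,z)\le\max\{\lambda,\bar S\}+3\delta.
\]
If $x$ is binary, then in addition $\bar S\le\phi+\delta$.
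\end{lemma}

\begin{proof}
\emph{Removing long lists.} By \eqref{e-con}, $\E_uS_u^2\le2/\delta$. For every $u$ with $S_u>M$, set all $x_{u,i}$ to zero. This preserves \eqref{e-con} and decreases $\E_uS_u$ by at most $\E_uS_u^2/M\le\delta$. Each $L_{v,B}$ can only decrease, and $\E_{v,B}L_{v,B}=\E_uS_u$, so $f$ also decreases by at most $\delta$. From now on $x$ is the modified vector. Put
\[
\bar S=\E_uS_u,\qquad\mu_v=\sum_j\mu_{v,j}=\E_{e\in E(v)}S_{u(e)},\qquad\kappa=\E_v\sum_j\mu_{v,j}^2.
\]
Then $\mu_v\le M$ and $\E_v\mu_v=\bar S$.

\emph{Decoding.} Independently for all vertices, give $u$ the label $i$ with probability $x_{u,i}/M$, and give $v$ the label $j$ with probability $\mu_{v,j}/M$. Any remaining probability goes to an arbitrary label. The expected fraction of satisfied edges is at least
\[
\E_v\,\E_{e\in E(v)}\sum_j\frac{d_{e,j}\,\mu_{v,j}}{M^2}=\frac{\kappa}{M^2}.
\]
Hence $\kappa\le\eta M^2=\delta^3$.

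\emph{The objective.} For fixed $v$, the random variable $L_{v,B}$ has mean $\mu_v$ and variance at most $\frac1\delta\sum_j\mu_{v,j}^2$. Together with \eqref{e-mix}, this gives
\[
\E_{v,B}(L_{v,B}-\bar S)^2\le\frac\kappa\delta+\frac{M^2}{R}\le2\delta^2.
\]
Therefore
\[
f(x,z)\le\E_{v,B}\max\{\lambda,L_{v,B}\}\le\max\{\lambda,\bar S\}+\E_{v,B}|L_{v,B}-\bar S|\le\max\{\lambda,\bar S\}+2\delta.
\]
Adding the $\delta$ lost in the first step gives the stated bound on $f$.

\emph{The constraint.} For fixed $v$, the random variables $d_{\tau(j),j}$ are independent and have means $\mu_{v,j}$. Thus
\begin{equation}\label{e-var}
\E_\tau\Big(\sum_jd_{\tau(j),j}\Big)^2=\mu_v^2+\sum_j\big(\E_{e\in E(v)}d_{e,j}^2-\mu_{v,j}^2\big).
\end{equation}
The sum on the right consists of variances. So $\bar S^2\le\E_v\mu_v^2\le1+\delta$, and hence $\bar S\le1+\delta$.

If $x$ is binary, each $d_{e,j}$ is an integer and $d_{e,j}^2\ge d_{e,j}$. Averaging \eqref{e-var} over $v$ then gives $\bar S^2+\bar S-\kappa\le1+\delta$, so $\bar S^2+\bar S\le1+2\delta$. Since $(\phi+\delta)^2+(\phi+\delta)>1+\sqrt5\,\delta$, we conclude that $\bar S\le\phi+\delta$.
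\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-hard}]
We apply Lemmas~\ref{l-yes} and~\ref{l-no} in each case. For (i), choose a rational $\lambda\in[\phi,\phi+\delta]$. It is then NP-hard to distinguish $\opt\ge1+\phi-\delta$ from $\opt\le\phi+4\delta$. For (ii), choose $\lambda=1$. Feasible binary points are feasible for $\cF$, so it is NP-hard to distinguish an optimum of at least $2-\delta$ from one of at most $1+4\delta$. For (iii), replace the objective by $\E_uS_u$; the two cases become $\opt\ge1$ and $\opt\le\phi+2\delta$. As $\delta\to0$, the three ratios tend to $\frac{\phi}{1+\phi}=\phi^2$, $\frac12$ and $\phi$, respectively.
\end{proof}

\section{Algorithms for Variants of MaxSUB}

The reduction uses a non-monotone objective and many squares. We show that the ratio improves if either feature is absent, and then turn to several constraints. We keep the enumeration scheme and the notation $H,N,f_H,g_H,C_H,r$ introduced before Lemma~\ref{l-guess}.

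\subsection*{Monotone objectives}

\begin{theorem}\label{t-mono}
There is a deterministic $0.598$-approximation algorithm for \mSUB\ with a monotone objective.
\end{theorem}

Here the cap is unnecessary, and large coordinates can be scaled less aggressively than small ones. For $\xi\in[0,1]$, let
\[
s(\xi)=\frac{2}{1+\sqrt{5-4\xi}}\in[\phi,1],\qquad h(\xi)=\xi\,s(\xi).
\]
The number $s=s(\xi)$ solves $s+s^2(1-\xi)=1$. As the reciprocal of a positive, decreasing and concave function, $s(\cdot)$ is increasing and convex. Hence so is $h$.

\begin{lemma}\label{l-sdp}
Let $X$ be an entrywise non-negative symmetric matrix with diagonal $x$. Suppose that $X-xx^\top$ is PSD and $\langle Q,X\rangle+r^\top x\le C_H$. Then $x\in[0,1]^N$, and the vector $y$ with $y_i=h(x_i)$ satisfies $g_H(y)\le C_H$.
\end{lemma}

\begin{proof}
The diagonal of $X-xx^\top$ shows that $x_i\ge x_i^2$. Let $s_i=s(x_i)$, and let $P$ be the PSD matrix with entries $s_is_j(X_{ij}-x_ix_j)$. Let $Y$ have diagonal $y$ and off-diagonal entries $y_iy_j$, so that $g_H(y)=\langle Q,Y\rangle+r^\top y$. The off-diagonal entries of $X-P-Y$ are $(1-s_is_j)X_{ij}\ge0$. Its diagonal entries are $x_i\big(1-s_i^2(1-x_i)-s_i\big)=0$. Since $Q$ is both PSD and non-negative, it follows that $\langle Q,Y\rangle\le\langle Q,X\rangle$. Finally, $r^\top y\le r^\top x$.
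\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-mono}]
Take $t=3$. With $b_{ij}=-2A_{ij}\ge0$, write
\[
f_H(y)=f(H)+\sum_ib_iy_i+\sum_{i<j}b_{ij}(y_i+y_j-y_iy_j).
\]
Here $b_i$ is the value of $\partial_if_H$ at the all-ones vector, so $b_i\ge0$ by monotonicity. Let $\widetilde f$ be the concave function obtained by replacing $y_i+y_j-y_iy_j$ with $\min\{1,y_i+y_j\}$. It agrees with $f_H$ at binary points.

Maximize $\widetilde f(x)$ over the convex set of matrices $X$ in Lemma~\ref{l-sdp}, to within an additive $f(H)/20$. This takes polynomial time. Indeed, $q_i+r_i\le C_H$ and $Q_{ij}\le\sqrt{q_iq_j}\le C_H$, so the set contains a ball of inverse polynomial radius around the matrix with diagonal entries $\frac1{2n}$ and off-diagonal entries $\frac1{4n^2}$. For the correct guess, the set contains $xx^\top$ for the indicator $x$ of $O\setminus H$. The computed solution therefore has $\widetilde f(x)\ge\opt-f(H)/20$.

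Let $y_i=h(x_i)$ and $\rho=\frac{3\sqrt3-4}{2}>0.59807$. Clearly $y_i\ge\phi x_i\ge\rho x_i$. For a pair $i,j$, put $\xi=(x_i+x_j)/2$. The AM--GM inequality and the convexity of $h$ give
\[
y_i+y_j-y_iy_j=1-(1-y_i)(1-y_j)\ge1-(1-h(\xi))^2.
\]
With $s=s(\xi)$ we have $s^2\xi=s^2+s-1$, so the right-hand side equals $\xi(1+s-s^2)$. If $\xi\le\frac12$, then $s\in[\phi,\sqrt3-1]$ and hence $1+s-s^2\ge3\sqrt3-4=2\rho$. If $\xi>\frac12$, the right-hand side is at least its value at $\frac12$, which is $\rho$. In both cases it is at least $\rho\min\{1,x_i+x_j\}$. Therefore
\[
f_H(y)\ge\rho\,\widetilde f(x)+(1-\rho)f(H).
\]

Choose a rational $y'$ with $\theta y\le y'\le y$, where $\theta=1-10^{-4}$. Then $g_H(y')\le C_H$ by Lemma~\ref{l-sdp}, and $f_H(y')\ge f_H(\theta y)\ge\theta f_H(y)$. Lemma~\ref{l-pipage} yields a solution of value at least
\[
0.598\Big(\opt-\frac{f(H)}{20}\Big)+0.4f(H)-\frac{f(H)}3\ \ge\ 0.598\,\opt.\qedhere
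\]
\end{proof}

\subsection*{A fixed number of squares}

The next result covers the knapsack constraint ($K=1$) and the apparent power constraint of AC systems ($K=2$).

\begin{theorem}\label{t-few}
For fixed $K$ and $\epsilon>0$, there is a deterministic $(\frac12-\epsilon)$-approximation algorithm for \mSUB\ with a non-negative objective and $K$ squares.
\end{theorem}

\begin{proof}
We may assume that $\epsilon<\frac12$ is rational. Put $\ell=\lceil K/\epsilon\rceil$, $t=\lceil2(\ell+2)/\epsilon\rceil$ and $s=1-\epsilon$. Run Algorithm~\ref{alg} with these values of $s$ and $t$. In Step~\ref{s-solve}, allow the error $f(H)/t$ and use the constraints
\begin{equation}\label{e-few}
x^\top Qx+r^\top x\le C_H,\qquad q^\top x\le\epsilon C_H.
\end{equation}
This region contains the origin and all the points $\epsilon e_i$. By \eqref{e-g}, each of its points satisfies $g_H(sx)\le s(1+\epsilon)C_H\le C_H$.

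Consider the correct guess. Let $v_i\in\mathbb R_+^K$ list the coefficients of item $i$ in the $K$ linear forms, so that $q_i=\|v_i\|_2^2$. Summing over $O\setminus H$, we have
\[
\sum_i\|v_i\|_2\le\sum_i\|v_i\|_1=\Big\|\sum_iv_i\Big\|_1\le\sqrt K\,\Big\|\sum_iv_i\Big\|_2\le\sqrt{KC_H}.
\]
Delete from $O\setminus H$ its $\ell$ items of largest norm, or all its items if there are fewer. Each remaining item has norm at most $\sqrt{KC_H}/\ell$. The remaining items thus have $\sum_iq_i\le KC_H/\ell\le\epsilon C_H$, and so they satisfy \eqref{e-few}. By \eqref{e-der}, the deletion loses at most $\ell f(H)/t$.

Now $\alpha=\frac{1-\epsilon}{2-\epsilon}\ge\frac12-\epsilon$ and $1-2\alpha\ge\frac\epsilon2$. By Lemmas~\ref{l-clip} and~\ref{l-pipage}, the output has value at least
\[
\alpha\,\opt+\Big(\frac\epsilon2-\frac{\ell+2}{t}\Big)f(H)\ge\alpha\,\opt.\qedhere
\]
\end{proof}

\subsection*{A fixed number of constraints}

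With several constraints, Lemma~\ref{l-pipage} no longer applies. We use independent rounding instead, following the approach of \citet{KST13} for knapsack constraints and of \citet{Klimm22} for quadratic ones.

\begin{theorem}\label{t-many}
Fix $m$ and $\epsilon>0$. For \mSUB\ with a non-negative objective and $m$ sum-of-squares constraints, there is a randomized polynomial-time algorithm that returns a feasible solution of expected value at least $(\phi^2-\epsilon)\opt$.
\end{theorem}

\begin{proof}
It suffices to prove the ratio $\phi^2-O(\epsilon)$ for small $\epsilon$. Let $\eta=\epsilon^4/m$ and $t=\lceil4m/(\eta\epsilon)\rceil$, and choose a rational $s\in[(1-2\epsilon)\phi,(1-\epsilon)\phi]$. Feasibility, including in the definition of $N$, now refers to all $m$ constraints. Compute $y$ as in Algorithm~\ref{alg}, imposing the two inequalities of Step~\ref{s-solve} for each constraint. Then every constraint satisfies $g_H(y)\le(1-\epsilon)C_H$. For the correct guess, Lemma~\ref{l-clip} gives $f_H(y)\ge\alpha\,\opt\ge(\phi^2-2\epsilon)\opt$. A constraint with $C_H=0$ has $g_H\equiv0$ and can be ignored.

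Let $\beta_i=\max\{0,\partial_if_H(0)\}$, so that $\beta_i\le f(H)$. In the representation \eqref{e-cut} of $f_H$, we have $\beta_i\le c_i^++\sum_jw_{ij}$. All coordinates of $y$ are at most $\frac12$, so this representation gives
\begin{equation}\label{e-lin}
f(H)+\sum_i\beta_iy_i\le2f_H(y).
\end{equation}

Call $i$ \emph{heavy} if $\partial_ig_H(y)>\eta C_H$ for some constraint. Each constraint has $\sum_iy_i\,\partial_ig_H(y)\le2g_H(y)\le2C_H$, so the heavy coordinates of $y$ sum to at most $2m/\eta$. Let $y'$ be obtained by setting them to zero. By \eqref{e-der}, \eqref{e-lin} and the choice of $t$, we have $f_H(y')\ge(1-\epsilon)f_H(y)$.

Draw $Z\in\{0,1\}^N$ with independent coordinates and mean $y'$, and record $H\cup Z$ if it is feasible. If $i$ and $j$ are not heavy, then $q_i\le\partial_ig_H(y')\le\eta C_H$ and $Q_{ij}\le\sqrt{q_iq_j}\le\eta C_H$. Expanding $g_H$ around $y'$, we get for each constraint
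\[
\Var g_H(Z)\le\sum_iy_i'\big(\partial_ig_H(y')\big)^2+\sum_{i<j}y_i'y_j'(2Q_{ij})^2\le2\eta C_H^2+2\eta C_H^2.
\]
By Chebyshev's inequality and a union bound, $H\cup Z$ is infeasible with probability at most $4m\eta/\epsilon^2=4\epsilon^2$.

It remains to bound the value carried by this event. By submodularity, $0\le f_H(Z)\le W$, where $W=f(H)+\sum_i\beta_iZ_i$. By \eqref{e-lin}, $\E W\le2f_H(y)$. Also $\Var W\le f(H)\,\E W\le(\E W)^2$, and hence $\E W^2\le8f_H(y)^2$. By the Cauchy--Schwarz inequality, the infeasible outcomes contribute at most $6\epsilon f_H(y)$ to $\E f_H(Z)=f_H(y')$. The expected value of the output is therefore at least $(1-7\epsilon)f_H(y)$.
\end{proof}

\section{Conclusion}

Unless $\mathrm P=\mathrm{NP}$, the best constant approximation ratio for \mSUB\ with a non-negative objective is exactly $\phi^2$, and the threshold for its continuous relaxation is exactly $\frac12$. Two of the variants are not settled. For monotone objectives, the best ratio lies between $0.598$ and $\phi\approx0.618$. Our algorithm uses the semi-definite program only to control the constraint, and using its correlations for the objective as well may narrow the gap. For a fixed number of squares, we do not know whether $\frac12$ is optimal. Our reduction spends one square per vertex of $U$ to keep the lists of labels short, so a matching bound would need another way to do this.

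\end{document}
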